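# The optimal regret of sliding window denoising and the limits of twice–universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A twice–universal code attains the optimal redundancy of every model order at once, leading constant included. We ask whether a denoiser can do the same against the sliding window denoisers of every order $k$. This requires the optimal regret $R_k^*(n)$, whose leading constant was, to our knowledge, unknown. We give a variational formula $\rho_k$ and a single denoiser such that, as $n\to\infty$, both $R_k^*(n)$ and the regret of that denoiser are $(1\pm O(e^{-\kappa\sqrt k}))\rho_k/\sqrt n$. This holds under a single-letter condition, met by the binary symmetric channel with crossover probability up to $0.311$. For general channels it holds up to a factor independent of $k$. For the binary erasure channel with erasure probability $\epsilon\le1/4$, we prove for every $k$ that
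$$\lim_{n\to\infty}\sqrt n\,R_k^*(n)=\sqrt{\epsilon/2\pi}\,\big(\sqrt\epsilon+\sqrt{2(1-\epsilon)}\big)^{2k},$$
and that a denoiser attaining this limit at one order loses even the rate $n^{-1/2}$ at all higher orders. The same obstruction holds at order zero for general channels. Thus twice–universality in the data compression sense is impossible in denoising, but it is recovered as the order grows.

**Keywords:** Universal denoising, minimax regret, twice–universality, loss estimation.

## 1 Introduction

An unknown sequence $x^n$ is observed through a known discrete memoryless channel and is to be reconstructed under a single-letter loss. The $k$-th order regret of a denoiser compares it with a genie that sees both sequences and picks the best sliding window rule of length $2k+1$. For an alphabet of size $M$, the DUDE of [1] has regret $O(M^k\sqrt{(k+1)/n})$. Viswanathan and Ordentlich [3] proved a lower bound of the form $c^k/\sqrt n$. The ratio of these bounds grows with $k$.

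Ordentlich, Viswanathan and Weinberger [2] asked for one denoiser that is nearly optimal for all $k$, in analogy with twice–universal coding [6, 7]. Their TU-DUDE stays within $n^{-1/4}$, times logarithmic factors, of the upper bound for the DUDE. As they explain in [2, Section 6.3], this differs from the data compression notion in two ways. The penalty is not negligible for fixed $k$, and it is measured from an upper bound instead of the optimal regret. Rate-optimal bounds cannot close this gap, since the data compression notion concerns the leading constant.

This paper addresses the question in its original sense, with three results.

1. We characterize the optimal regret for large orders and construct one denoiser that attains it for all of them (Theorem 1, Corollary 2). The characterization is sharp under a single-letter condition (Proposition 3) and within a constant factor otherwise.
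2. For the binary erasure channel we find the exact constant at every order, and show that no denoiser attains it at two orders (Theorem 4).
3. For every channel considered, optimality at order zero is incompatible with regret $O(n^{-1/2})$ at any other order, and we determine the form of the trade-off (Theorem 5).

The first result rests on a dichotomy. Consider the limiting empirical law of the clean sequence. If some longer window beats order $k$ under this law, a denoiser that adapts to longer windows has negative $k$-th order regret. Otherwise the law is a prior under which no denoiser beats order $k$, so it supplies a matching lower bound. Adaptation to higher orders is therefore our tool for reaching the optimum at order $k$.

Several ingredients come from earlier work. Memoryless priors on a decision boundary are used in [3]. The loss estimator is from [4], and its use for choosing $k$ is analyzed in [2]. Ordentlich [5] smooths a denoiser to make this estimator concentrate. Our smoothing follows Hannan [9], and our variance identity is a discrete form of the second order Stein formula [10]. Theorem 4 parallels Cover's theorem [8] that coin tossing is least favorable in binary prediction, and its proof uses Stein's equation [14]. The trade-off in Theorem 5 is of the kind found in adaptive estimation by Lepskii [11] and Brown and Low [12].

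Section 2 fixes notation and Section 3 states the results. Section 4 constructs the denoiser, and Section 5 studies the context statistics. Theorem 1 is proved in Section 6, and Theorems 4 and 5 in Section 7.

## 2 Notation and Preliminaries

Clean and reconstructed symbols lie in a finite set $\mathcal A$, and noisy symbols in a finite set $\mathcal B$. The channel is $\mathbf\Pi$ and the loss is $\Lambda(x,a)\in[0,1]$. We assume the following.

* **(A1)** $\mathbf\Pi$ has full row rank, and its largest entry $\lambda$ is less than $1$.
* **(A2)** Each column $z$ of $\mathbf\Pi$ is either strictly positive ($z$ is *ambiguous*) or has exactly one nonzero entry ($z$ is *revealing*). Some symbol is ambiguous.
* **(A3)** No reconstruction is optimal for all clean symbols. If $a\ne b$ both minimize the expected loss under a distribution on $\mathcal A$, then $\Lambda(x,a)\ne\Lambda(x,b)$ for some $x$ in its support.

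The channels of [2] and the erasure channels satisfy (A1) and (A2). Hamming loss satisfies (A3). Fix a matrix $\mathbf H$ with $\mathbf{\Pi H}=I$. The letters $C$ and $\kappa$ denote positive constants that depend only on $\mathbf\Pi,\mathbf H,\Lambda$ and may change from line to line. We write $\|\cdot\|$ for the maximum norm and $\Phi$ for the standard normal cdf.

A denoiser $\hat X^n$ outputs $a$ at position $i$ with probability $\pi_i(a|z^n)$. Its loss is
$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\sum_a\pi_i(a|z^n)\Lambda(x_i,a).$$
Indices are cyclic. Let $\mathcal S_k$ be the set of rules $f:\mathcal B^{2k+1}\to\mathcal A$, applied to the windows $z_{i-k}^{i+k}$. Put $D_k=\min_{f\in\mathcal S_k}L_f$ and $\hat D_k(x^n)=E[D_k(x^n,Z^n)]$. The regret at $x^n$, the worst-case regret and the optimal regret are
$$r_k(\hat X^n,x^n)=E[L_{\hat X^n}]-\hat D_k(x^n),\qquad \hat R_k(\hat X^n)=\max_{x^n}r_k(\hat X^n,x^n),\qquad R_k^*(n)=\min_{\hat X^n}\hat R_k(\hat X^n).$$

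Cyclic indexing changes the regret of [2] by $O(k/n)$. Randomization is also immaterial. Draw the output for each $z^n$ once and for all, independently. Since $P(z^n|x^n)\le\lambda^n$, Hoeffding's inequality and a union bound give, for large $n$, a deterministic denoiser with the same expected loss up to $1/n$ for every $x^n$.

Define
$$\ell_{z,a}(x,y)=1(y=z)\Lambda(x,a),\qquad \hat\ell_{z,a}(y)=\sum_{x}\mathbf H(y,x)\mathbf\Pi(x,z)\Lambda(x,a).$$
When $y$ is the channel output for input $x$, both have mean $\mathbf\Pi(x,z)\Lambda(x,a)$. The context at position $i$ is $\mathbf c_i=(Z_{i+t})_{0<|t|\le k}$. For a context $\mathbf c$, let $n_{\mathbf c}$ be its number of occurrences, let $\mu_{\mathbf c}=E[n_{\mathbf c}]$, and put
$$T_{\mathbf c,z,a}=\sum_{i:\mathbf c_i=\mathbf c}\ell_{z,a}(x_i,Z_i),\qquad \hat T_{\mathbf c,z,a}=\sum_{i:\mathbf c_i=\mathbf c}\hat\ell_{z,a}(Z_i).$$
These two sums have the same mean, and $nD_k=\sum_{\mathbf c,z}\min_aT_{\mathbf c,z,a}$. The DUDE minimizes $\hat T_{\mathbf c,z,a}$ over $a$.

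Sequences $x^n$, with $n$ tending to infinity along any subsequence, have *limit law* $P$ if the frequency of every word in $x^n$ tends to its probability under the stationary process $P$. By compactness, every family of sequences has a subsequence with a limit law.

## 3 The optimal regret: definitions and main results

We begin with single-letter quantities. For a distribution $p$ on $\mathcal A$ and an ambiguous $z$, let $\mathcal A_z(p)$ be the set of minimizers $a$ of $\sum_xp(x)\mathbf\Pi(x,z)\Lambda(x,a)$. Call $(p,z)$ a *tie* if this set has at least two elements. Ties exist, by (A3) and the connectedness of the simplex.

Let $N$ and $\hat N$ be independent centered Gaussian vectors indexed by $\mathcal A_z(p)$. Their covariances are $E[\ell_{z,a}\ell_{z,b}]$ and $E[\hat\ell_{z,a}\hat\ell_{z,b}]$, computed with channel input distribution $p$. Define
$$\gamma_z(p)=E\max_aN_a,\qquad \bar\gamma_z(p)=\sup_\theta E\Big[\theta_{\hat a}-\min_a(\theta_a+N_a)\Big],\quad \hat a=\arg\min_a(\theta_a+\hat N_a).$$
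Both vanish if there is no tie. The choice $\theta=0$ shows that $\bar\gamma_z\ge\gamma_z$. Also $\bar\gamma_z\le C$, since $\theta_{\hat a}-\min_a\theta_a\le2\|\hat N\|$.

For $a\ne b$, put $h(x)=\mathbf\Pi(x,z)(\Lambda(x,a)-\Lambda(x,b))$. By (A3) and compactness, there is $v_0>0$ such that $\sum_xp(x)h(x)^2\ge v_0$ whenever $a,b\in\mathcal A_z(p)$. Jensen's inequality then gives, at every tie,
$$\operatorname{Var}(N_a-N_b)\ge v_0,\qquad \operatorname{Var}(\hat N_a-\hat N_b)\ge v_0,\qquad \gamma_z(p)\ge\sqrt{v_0/2\pi}.\tag{1}$$
Hence
$$\beta=\sup_{\text{ties }(p,z)}\bar\gamma_z(p)/\gamma_z(p)$$
lies in $[1,\infty)$.

Now let the channel input be a stationary process $P$. Let $d_k(P)$ be the least expected loss of a rule in $\mathcal S_k$, and put
$$\mathcal P_k=\{P:\ d_j(P)=d_k(P)\text{ for all }j\ge k\}.$$
Write $P(\mathbf c)$ for the probability of the noisy context $\mathbf c$, and $p_{\mathbf c}$ for the law of $X_0$ given $\mathbf c_0=\mathbf c$. Define
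$$\rho_k(P)=\sum_{\mathbf c:P(\mathbf c)>0}\sqrt{P(\mathbf c)}\sum_{z\text{ ambiguous}}\gamma_z(p_{\mathbf c}),\qquad \rho_k=\sup_{P\in\mathcal P_k}\rho_k(P).$$

**Theorem 1.** *There are denoisers $\hat X_U^n$, not depending on $k$, and numbers $\eta_k=Ce^{-\kappa\sqrt k}$ and $b_k=Ce^{C\sqrt k}$, with the following properties for every $k$.*

*(a) For every $P\in\mathcal P_k$ and all denoisers $\hat X^n$, there are sequences $x^n$ with limit law $P$ such that*
$$\liminf_n\sqrt n\,r_k(\hat X^n,x^n)\ge(1-\eta_k)\rho_k(P)-b_k.$$

*(b) Let $x^n$ have limit law $P$. If $P\notin\mathcal P_k$, then $\limsup_nr_k(\hat X^n_U,x^n)<0$. If $P\in\mathcal P_k$, then*
$$\limsup_n\sqrt n\,r_k(\hat X^n_U,x^n)\le(\beta+\eta_k)\rho_k(P)+b_k.$$

**Corollary 2.** *After adjusting the constants in $\eta_k$, for every $k$,*
$$(1-\eta_k)\rho_k\le\liminf_n\sqrt n\,R_k^*(n)\le\limsup_n\sqrt n\,\hat R_k(\hat X_U^n)\le(\beta+\eta_k)\rho_k.$$
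*If $\beta=1$, there is $K_n\to\infty$ such that $\hat R_{k_n}(\hat X^n_U)/R^*_{k_n}(n)\to1$ for every sequence $k_n\to\infty$ with $k_n\le K_n$.*

**Proposition 3.** *We have $\beta=1$ for*

* *the binary symmetric channel (BSC) with Hamming loss and crossover probability $0<\delta\le(1-7^{-1/2})/2\approx0.311$;*
* *the binary erasure channel (BEC) with Hamming loss and erasure probability $0<\epsilon\le4/5$;*
* *the erasure channel on any alphabet with $0<\epsilon\le1/2$, for any loss satisfying (A3).*

*For the BEC with Hamming loss, writing $q=1-\epsilon$,*
$$\rho_k=\sqrt{\epsilon/2\pi}\,\big(\sqrt\epsilon+\sqrt{2q}\big)^{2k}.\tag{2}$$

The next two theorems show that a relative penalty cannot be avoided at fixed orders.

**Theorem 4.** *Consider the BEC with Hamming loss and $0<\epsilon\le1/4$. For every $k\ge0$, $\sqrt n\,R_k^*(n)$ converges to the constant (2). Any denoisers with $\hat R_k(\hat X^n)/R_k^*(n)\to1$ satisfy $\sqrt n\,\hat R_j(\hat X^n)\to\infty$ for every $j>k$.*

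**Theorem 5.** *Assume only (A1)–(A3). Let $t\ge1$, and let $n$ be sufficiently large in terms of $t$.*

*(a) If $\hat R_j(\hat X^n)\le t/\sqrt n$ for some $j\ge1$, then $\hat R_0(\hat X^n)\ge R_0^*(n)+\kappa e^{-Ct^2}/\sqrt n$.*

*(b) Some denoiser has $\hat R_1\le Ct/\sqrt n$ and $\hat R_0\le R_0^*(n)+Ce^{-\kappa t^2}/\sqrt n$.*

Since $R_k^*(n)=O(n^{-1/2})$ for each $k$, part (a) rules out twice–universality in the data compression sense.

*Proof of Corollary 2.* A memoryless source at a tie belongs to $\mathcal P_k$. Its contexts have probability at most $\lambda^{2k}$, so $\rho_k\ge\sqrt{v_0/2\pi}\,\lambda^{-k}$. Thus $b_k/\rho_k$ can be absorbed into $\eta_k$. The first inequality follows from Theorem 1(a). For the last, take worst-case sequences along which the upper limit is attained, pass to a subsequence with a limit law, and apply Theorem 1(b). The final assertion follows by letting $K_n$ grow slowly enough. □

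*Proof of Proposition 3.* Consider a tie between two reconstructions. Scale so that $N_a-N_b$ has variance $1$, and let $\sigma^2$ be the variance of $\hat N_a-\hat N_b$. For $|\theta_a-\theta_b|=t$, the expectation defining $\bar\gamma$ equals
$$\gamma+t\,\Phi(-t/\sigma)-\int_0^t\Phi(-u)\,du.$$
The function $\Phi(-u)$ is convex on $[0,\infty)$, so the integral is at least $t\,\Phi(-t/2)$. Hence $\bar\gamma=\gamma$ if $\sigma\le2$.

For the BSC, by symmetry, consider $z=1$. The tie occurs at $p(1)=\delta$. Put $\nu=2\delta(1-\delta)$. Then $\operatorname{Var}(N_0-N_1)=\nu$ and $\hat\ell_{1,0}(y)-\hat\ell_{1,1}(y)=(y-\nu)/(1-2\delta)$. So $\sigma^2=(1-\nu)/(1-2\nu)$, which is at most $4$ exactly when $(1-2\delta)^2\ge1/7$.

For an erasure channel, take $\mathbf H(y,x)=1(y=x)/q$. Then $\hat N$ has the law of $\sigma N$ with $\sigma^2=\epsilon/q$, which settles the binary case. For any alphabet, $F(t)=E\min_a(t\theta_a+N_a)$ is concave, and $E\theta_{\hat a}=F'(1/\sigma)$. If $\sigma\le1$, this is at most $F(1)-F(0)$. Therefore $\bar\gamma\le-F(0)=\gamma$.

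Finally, for the BEC the only tie is at the uniform distribution, where $\gamma=\sqrt{\epsilon/2\pi}$. The Cauchy–Schwarz inequality, applied within each erasure pattern, gives
$$\sum_{\mathbf c}\sqrt{P(\mathbf c)}\le\big(\sqrt\epsilon+\sqrt{2q}\big)^{2k}.\tag{3}$$
Fair coin tossing attains equality and makes every context a tie. This proves (2). □

## 4 Loss estimation and the construction of the denoiser

Put $s_k=e^{\sqrt k}$. The *soft DUDE* of order $k$ acts as follows. At a revealing symbol it outputs the best reconstruction. At an ambiguous symbol $z$ with context $\mathbf c$, it outputs $a$ with probability proportional to
$$\exp\big(-s_k\hat T_{\mathbf c,z,a}/\sqrt{1+n_{\mathbf c}}\big).$$
Let $L_k$ be its loss, and let $z^{i\to y}$ denote $z^n$ with its $i$-th symbol replaced by $y$. The estimator of [4] is
$$\hat L_k(z^n)=\frac1n\sum_i\sum_x\mathbf H(z_i,x)\sum_y\mathbf\Pi(x,y)\sum_a\pi_i(a|z^{i\to y})\Lambda(x,a).$$
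The denoiser $\hat X^n_U$ applies the soft DUDE whose order $k<n/2$ minimizes $\hat L_k+\alpha_k$, where $\alpha_k=(k+1)^4s_k^2/\sqrt n$.

**Lemma 6.** *For all $x^n$ and $k<n/2$, $E[L_{\hat X_U^n}]\le E[L_k]+\alpha_k+C/\sqrt n$.*

*Proof.* Write $n(\hat L_k-L_k)=\sum_i\Delta_i$, one term per position. The $\Delta_i$ are bounded. Since $\mathbf{\Pi H}=I$, each has mean zero given all noisy symbols other than $Z_i$. We first show that
$$E(\hat L_k-L_k)^2\le C(k+1)^2s_k^2/n.\tag{4}$$

Let $\Delta_i^{(j)}$ be $\Delta_i$ with $Z_j$ replaced by an independent copy. For $i\ne j$, the products $\Delta_i^{(j)}\Delta_j$, $\Delta_i\Delta_j^{(i)}$ and $\Delta_i^{(j)}\Delta_j^{(i)}$ all have mean zero. Thus $E[\Delta_i\Delta_j]=E[(\Delta_i-\Delta_i^{(j)})(\Delta_j-\Delta_j^{(i)})]$, and
$$E\Big(\sum_i\Delta_i\Big)^2\le Cn+\sum_jE\sum_{i\ne j}\big(\Delta_i-\Delta_i^{(j)}\big)^2.\tag{5}$$

Let $m_{\mathbf c}$ be the vector that counts the central symbols seen in context $\mathbf c$. The output distribution is a function of $m_{\mathbf c}$ with partial derivatives at most $Cs_k/\sqrt{1+n_{\mathbf c}}$. Indeed, the exponents have such derivatives because $|\hat T_{\mathbf c,z,a}|\le Cn_{\mathbf c}$, and normalized exponential weights are Lipschitz in the exponents.

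Fix $j$ and put $u=4k+2$. Changing $Z_j$ changes the count vectors by amounts $e_{\mathbf c}$ in $\ell_1$ norm, with $\sum_{\mathbf c}e_{\mathbf c}\le u$. We split the inner sum in (5) into three parts.

* Positions within distance $2k$ of $j$ contribute at most $Cu$. At any other position $i$, no window contains both $i$ and $j$, so the counts of $Z^{i\to y}$ change by the same amounts $e_{\mathbf c}$. Such a position contributes only if its context has $e_{\mathbf c}>0$.
* At most $4u^2$ positions have a context with $e_{\mathbf c}>0$ and $n_{\mathbf c}<4u$. They contribute at most $Cu^2$.
* If $n_{\mathbf c}\ge4u$, all count vectors involved have total at least $n_{\mathbf c}/2$. Each remaining position with context $\mathbf c$ contributes at most $Cs_k^2e_{\mathbf c}^2/n_{\mathbf c}$. Their total over all such contexts is at most $Cs_k^2u^2$.

This proves (4). If $\hat k$ is the selected order, the inequality $t-\alpha\le t^2/(4\alpha)$ gives
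$$L_{\hat k}=(\hat L_{\hat k}+\alpha_{\hat k})+(L_{\hat k}-\hat L_{\hat k}-\alpha_{\hat k})\le\hat L_k+\alpha_k+\sum_j\frac{(L_j-\hat L_j)^2}{4\alpha_j}.$$
Take expectations and use (4) and $E\hat L_k=EL_k$. □

## 5 Context statistics and their properties

Call $\mathbf c$ *compatible with shift $d$* if $c_t=c_{t+d}$ whenever both entries are defined. This is necessary for $\mathbf c$ to occur at two positions at distance $d$. Call $\mathbf c$ *periodic* if it is compatible with some shift $1\le d\le\sqrt k$.

A context compatible with shift $d$ is determined by $d+1$ of its entries. So there are at most $|\mathcal B|^{\sqrt k+2}$ periodic contexts, and for every $P$,
$$\sum_{\mathbf c\text{ periodic}}\sqrt{P(\mathbf c)}\le Ce^{C\sqrt k}.\tag{6}$$

**Lemma 7.** *Let $n>4k+1$ and $|g|,|g'|\le1$. Put $S_g=\sum_{i:\mathbf c_i=\mathbf c}g(x_i,Z_i)$. Then $\operatorname{Var}S_g\le C\mu_{\mathbf c}$. If $\mathbf c$ is not periodic, then*
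$$\Big|\operatorname{Cov}(S_g,S_{g'})-\sum_iP(\mathbf c_i=\mathbf c)\,E[(gg')(x_i,Z_i)]\Big|\le C\lambda^{\sqrt k}\mu_{\mathbf c}.$$

*Proof.* Terms at distance greater than $2k$ are independent. The displayed sum consists of the diagonal second moments. The products of means total at most $(4k+1)\lambda^{2k}\mu_{\mathbf c}$.

For $i,j$ at distance $1\le d\le2k$, the context at $j$ contains at least $d-1$ symbols outside the window at $i$. Hence
$$P(\mathbf c_i=\mathbf c_j=\mathbf c)\le\lambda^{d-1}P(\mathbf c_i=\mathbf c).$$
If $\mathbf c$ is not periodic, this probability vanishes for $d\le\sqrt k$. Summing proves both claims. □

Let $x^n$ have limit law $P$. Let $\mathbf c$ be nonperiodic with $P(\mathbf c)>0$, and let $(p_{\mathbf c},z)$ be a tie. Fix $a_0\in\mathcal A_z(p_{\mathbf c})$. For $a\in\mathcal A_z(p_{\mathbf c})$, write
$$\frac{T_{\mathbf c,z,a}-T_{\mathbf c,z,a_0}}{\sqrt{nP(\mathbf c)}}=\theta_a+U_a,\qquad \frac{\hat T_{\mathbf c,z,a}-\hat T_{\mathbf c,z,a_0}}{\sqrt{nP(\mathbf c)}}=\theta_a+\hat U_a,\tag{7}$$
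where $\theta=\theta(x^n)$ is the common mean. Put $N_a^\circ=N_a-N_{a_0}$ and $\hat N_a^\circ=\hat N_a-\hat N_{a_0}$.

**Lemma 8.** *There are couplings with $\limsup_nE\big[\|U-N^\circ\|^2+\|\hat U-\hat N^\circ\|^2\big]\le C\lambda^{\sqrt k}$.*

*Proof.* The covariance of $(U,\hat U)$ is a linear function of the frequencies of words of length $4k+1$ in $x^n$. It therefore converges to some $\Sigma$. By Lemma 7, $\Sigma$ is within $C\lambda^{\sqrt k}$ of the second moment matrix of the functions $\ell_{z,a}-\ell_{z,a_0}$ and $\hat\ell_{z,a}-\hat\ell_{z,a_0}$ under $p_{\mathbf c}$.

The mixed entries of that matrix vanish. Indeed, at a tie, for every function $g$ of the output,
$$E[(\ell_{z,a}-\ell_{z,a_0})g]=g(z)\sum_xp_{\mathbf c}(x)\mathbf\Pi(x,z)(\Lambda(x,a)-\Lambda(x,a_0))=0.$$
So the matrix is the covariance $\Sigma^\circ$ of $(N^\circ,\hat N^\circ)$.

We use the central limit theorem for $m$-dependent arrays [13]: for fixed $m$, a centered sum of $n$ uniformly bounded $m$-dependent vectors, divided by $\sqrt n$, converges in law to a Gaussian if its covariance converges. The $O(k)$ terms that wrap around are negligible. Second moments also converge, so the convergence holds in mean square under a suitable coupling. Finally, couple the two Gaussians through one standard Gaussian vector and use $\|\Sigma^{1/2}-(\Sigma^\circ)^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma^\circ\|_{\rm op}$. □

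Define $F_\theta(v,\hat v)=(\theta+v)_{\hat a}-\min_a(\theta+v)_a$, where $\hat a$ minimizes $\theta+\hat v$. Then $0\le F_\theta(v,\hat v)\le2\|v-\hat v\|$.

**Lemma 9.** *If $E[\|V-N^\circ\|^2+\|\hat V-\hat N^\circ\|^2]\le s^2\le C$, then $EF_\theta(V,\hat V)\le\bar\gamma_z(p_{\mathbf c})+Cs^{1/3}$ for every $\theta$.*

*Proof.* By independence of $N$ and $\hat N$, we have $EF_\theta(N^\circ,\hat N^\circ)\le\bar\gamma_z(p_{\mathbf c})$. If $\theta+\hat V$ and $\theta+\hat N^\circ$ have the same minimizer, the two values of $F_\theta$ differ by at most $2\|V-N^\circ\|$.

Otherwise, either $\|\hat V-\hat N^\circ\|>s^{2/3}$, or two coordinates of $\theta+\hat N^\circ$ are within $2s^{2/3}$ of each other. By Chebyshev's inequality and (1), this has probability at most $Cs^{2/3}$. Since $EF_\theta(V,\hat V)^2\le C$, this event contributes at most $Cs^{1/3}$. □

## 6 Proof of Theorem 1

### 6.1 The lower bound

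Let $P\in\mathcal P_k$. We assume neither mixing nor ergodicity. Form $X^n$ by concatenating independent segments drawn from $P$, each of length $\lceil n^{2/3}\rceil$ except possibly the last.

Other segments carry no information about a given symbol. So every denoiser has average loss at least $d_n(P)=d_k(P)$. Let $f\in\mathcal S_k$ be optimal for $P$. Only $O(kn^{1/3})$ windows cross a segment boundary, so $EL_f=d_k(P)+o(n^{-1/2})$. Hence, for every denoiser,
$$E\,r_k(\hat X^n,X^n)\ge\frac1n\sum_{\mathbf c,z}E\Big[T_{\mathbf c,z,f(\mathbf c,z)}-\min_aT_{\mathbf c,z,a}\Big]-o(n^{-1/2}).\tag{8}$$

Let $\mathcal T_n$ be the set of sequences in which every word of length at most $\log\log n$ has frequency within $n^{-1/12}$ of its probability under $P$. Hoeffding's inequality over the segments gives $\Pr(X^n\notin\mathcal T_n)\le n^{-2}$ for large $n$. We may therefore condition on $\mathcal T_n$ in (8). Every choice of $x^n\in\mathcal T_n$ has limit law $P$, so Lemma 8 holds uniformly over $\mathcal T_n$.

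All terms of the sum in (8) are nonnegative. Keep those for which $\mathbf c$ is nonperiodic, $P(\mathbf c)>0$ and $(p_{\mathbf c},z)$ is a tie. Take $a_0=f(\mathbf c,z)$ in (7). Given $X^n$, such a term is at least
$$\sqrt{nP(\mathbf c)}\,\Big(\Psi(\theta(X^n))-C\lambda^{\sqrt k/2}-o(1)\Big),\qquad \Psi(\theta)=E\max_a(-\theta_a-N_a^\circ).$$

Windows that lie within one segment contribute zero to the mean of $\theta(X^n)$, because of the tie. Together with $\|\theta\|=O(\sqrt n)$, this gives $E[\theta(X^n)\mid\mathcal T_n]\to0$. The function $\Psi$ is convex and continuous. By Jensen's inequality, its average is at least $\Psi(0)-o(1)=\gamma_z(p_{\mathbf c})-o(1)$.

By (1), the error $C\lambda^{\sqrt k/2}$ is at most $\eta_k\gamma_z(p_{\mathbf c})$. By (6), the periodic contexts contribute at most $b_k$ to $\rho_k(P)$. Choosing $x^n\in\mathcal T_n$ with at least average regret proves (a).

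### 6.2 The upper bound

Let $\xi_a$ be independent standard Gumbel variables. At an ambiguous $z$, the soft DUDE has the same output law as the minimizer $\hat a$ of
$$\hat T_{\mathbf c,z,a}-s_k^{-1}\sqrt{1+n_{\mathbf c}}\,\xi_a.$$
Its regret is $n^{-1}\sum_{\mathbf c,z}EY_{\mathbf c,z}$, where the sum is over ambiguous $z$ and $Y_{\mathbf c,z}=T_{\mathbf c,z,\hat a}-\min_aT_{\mathbf c,z,a}$. By Lemma 7,
$$0\le Y_{\mathbf c,z}\le2\max_a|T_{\mathbf c,z,a}-\hat T_{\mathbf c,z,a}|+2\sqrt{1+n_{\mathbf c}}\,\|\xi\|,\qquad EY_{\mathbf c,z}^2\le C(1+\mu_{\mathbf c}).\tag{9}$$
In particular, the soft DUDE of any fixed order has vanishing regret at that order.

Let $x^n$ have limit law $P$. By the law of large numbers, $\hat D_j(x^n)\to d_j(P)$ for each $j$. If $P\notin\mathcal P_k$, choose $j$ with $d_j(P)<d_k(P)$. Lemma 6 at order $j$ gives
$$\limsup_nr_k(\hat X_U^n,x^n)\le d_j(P)-d_k(P)<0.$$

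Now let $P\in\mathcal P_k$. We bound $\limsup_nEY_{\mathbf c,z}/\sqrt n$.

By (9), it is always at most $C\sqrt{P(\mathbf c)}$. This disposes of contexts of probability zero. By (6), the periodic contexts contribute at most $Ce^{C\sqrt k}$ in total.

For any other context, both $\hat a$ and the minimizers of $T_{\mathbf c,z,a}$ lie in $\mathcal A_z(p_{\mathbf c})$ with probability tending to one. By (9), the complementary event contributes nothing in the limit. So the limit is zero if there is no tie. If there is a tie, then on the event just described
$$\frac{Y_{\mathbf c,z}}{\sqrt{nP(\mathbf c)}}=F_\theta\Big(U,\ \hat U-s_k^{-1}\sqrt{\tfrac{1+n_{\mathbf c}}{nP(\mathbf c)}}\;\xi\Big).$$
Lemmas 8 and 9 apply with $s^2=C(\lambda^{\sqrt k}+s_k^{-2})$. With (1), they give
$$\limsup_nEY_{\mathbf c,z}/\sqrt n\le(\beta+\eta_k)\sqrt{P(\mathbf c)}\,\gamma_z(p_{\mathbf c}).$$
Sum over $(\mathbf c,z)$ and apply Lemma 6. Its additional term $\sqrt n\,\alpha_k+C$ is absorbed into $b_k$. This proves (b). □

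### 6.3 Discussion

**Denoising versus compression.** In compression, naming the order costs $O(1/n)$, while the redundancy has order $(\log n)/n$. The penalty is therefore negligible at each fixed order. In denoising, both costs have order $n^{-1/2}$, by Theorems 4 and 5. They separate in $k$ instead: the optimal regret grows exponentially with $k$, and the cost of selection does not.

**Pathological sequences.** Section 7 of [2] improves the bounds for sequences whose counts avoid decision boundaries. Theorem 1 quantifies this for each limit law. Up to the additive term $b_k$, only tied contexts incur regret of order $n^{-1/2}$, and only when no longer window helps.

**What is not settled.** We do not determine the leading constant when $\beta>1$. For the BSC, $\rho_k$ remains a variational expression. Our limits take $n\to\infty$ first, and we give no explicit growth rate for $K_n$ in Corollary 2.

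## 7 Fixed orders

### 7.1 Two lemmas

For $f\in\mathcal S_j$, let $\tilde L_f=n^{-1}\sum_{\mathbf c,z}\hat T_{\mathbf c,z,f(\mathbf c,z)}$, using contexts of order $j$. Put $\Xi_j=\max_{f\in\mathcal S_j}|\tilde L_f-L_f|$. Lemma 7 gives $E\Xi_j^2\le C|\mathcal B|^{2j}/n$.

**Lemma 10.** *Let $k<j$ and $\tau>0$. Suppose a denoiser has loss $L\ge D_k$ for all $(x^n,z^n)$. Then there is a denoiser whose loss $L'$ satisfies*
$$L'\le L+(2\Xi_j-\tau)_+,\qquad L'-D_j\le L-D_k+\tau+2\Xi_j.$$

*Proof.* If $\min_{\mathcal S_k}\tilde L_f-\min_{\mathcal S_j}\tilde L_f>\tau$, apply the minimizer over $\mathcal S_j$. Then $L'\le D_k+2\Xi_j-\tau$ and $L'\le D_j+2\Xi_j$. Otherwise apply the given denoiser; in this case $D_k-D_j\le\tau+2\Xi_j$. □

**Lemma 11.** *Suppose that under a prior $Q$ every denoiser has average $k$-th order regret at least $B\ge0$. Then every denoiser satisfies*
$$\hat R_k-B\ge E_Q\big(\hat D_k(X^n)-\hat D_{k+1}(X^n)-\hat R_{k+1}\big)_+.$$

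*Proof.* The left side is at least $E_Q[\hat R_k-r_k]$, and this integrand is nonnegative. Since $\hat R_k\ge0$, it is also at least $-r_k=\hat D_k-\hat D_{k+1}-r_{k+1}$. □

### 7.2 Proof of Theorem 4

Write the clean symbols as $\pm1$ and the erasure as $0$. Let $e_i=1(Z_i=0)$. Constants in this subsection may depend on $k$.

For a context $\mathbf c$, put $\omega_{\mathbf c}=\pm\frac12$ if $k\ge1$ and all entries of $\mathbf c$ equal $\pm1$, respectively. Put $\omega_{\mathbf c}=0$ otherwise. Define
$$g_i=1(\mathbf c_i=\mathbf c)\,e_ix_i,\qquad \hat g_i=1(\mathbf c_i=\mathbf c)\,\frac{\epsilon Z_i+\omega_{\mathbf c}(e_i-\epsilon)}q,$$
and let $G=n^{-1/2}\sum_ig_i$ and $\hat G=n^{-1/2}\sum_i\hat g_i$. The variables $g_i$ and $\hat g_i$ have the same mean for every $x^n$. Also,
$$\hat D_k(x^n)=\frac\epsilon2-\frac1{2\sqrt n}\sum_{\mathbf c}E|G|.$$

**Step 1: the lower bound and the incompatibility.** Let $Q$ be fair coin tossing. Every denoiser has average loss at least $\epsilon/2$. Given $Z^n$, $\sqrt n\,G$ is a sum of independent signs, so $E|G|\to\sqrt{2\epsilon Q(\mathbf c)/\pi}$. Thus $Q$ satisfies the hypothesis of Lemma 11 with $B=(\rho_k-o(1))/\sqrt n$. In particular, $\liminf\sqrt n\,R^*_k(n)\ge\rho_k$.

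Consider the randomized rule of order $k+1$ that fills an erasure at $i$ with a sign of mean $Z_{i+k+1}$. Comparing with it gives
$$\sqrt n\,(\hat D_k-\hat D_{k+1})(x^n)\ge\frac{\epsilon q}{2\sqrt n}\sum_ix_ix_{i+k+1}-\frac12\sum_{\mathbf c}\big|E[G\mid x^n]\big|-C.$$
Each $E[G\mid x^n]$ is a linear combination of the sums $n^{-1/2}\sum_i\prod_{t\in S}x_{i+t}$ with $0\in S\subseteq[-k,k]$. No such $S$ is a translate of $\{0,k+1\}$. Under $Q$, the first term on the right is therefore asymptotically a nondegenerate Gaussian, independent of the second term, which also converges in law.

So for every $t$, the left side exceeds $t+1$ with probability bounded away from zero. By Lemma 11, $\hat R_{k+1}\le t/\sqrt n$ forces $\sqrt n\,\hat R_k-\rho_k$ to exceed a positive constant for large $n$. Since $\hat R_j\ge\hat R_{k+1}$ for $j>k$, it remains only to prove that $\limsup\sqrt n\,R_k^*(n)\le\rho_k$.

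**Step 2: a denoiser that equalizes regret.** Let
$$\psi(y)=\operatorname{sign}(y)\big(1-2e^{y^2/2}\Phi(-|y|)\big).$$
This function is continuously differentiable and takes values in $[-1,1]$. Differentiation and Mills' inequality give
$$y\psi(y)-\psi'(y)=|y|-\sqrt{2/\pi},\qquad |y|(1-|\psi(y)|)\le\sqrt{2/\pi}.\tag{10}$$

For fixed $x^n$ and each context, put
$$w=\operatorname{Cov}(G,G-\hat G),\qquad \hat w=\operatorname{Cov}(\hat G,\hat G-G),\qquad W=\max\{w,\hat w,\epsilon\mu_{\mathbf c}/n,1/n\}.$$
The quantities $w$, $\hat w$ and $\mu_{\mathbf c}/n$ are linear in the frequencies of words of length $4k+1$ in $x^n$. Replace each such frequency by its frequency in $Z^n$ divided by $q^{4k+1}$. This gives bounded, uniformly consistent estimates $\hat w_n$ and $W_n$.

Let $Y=\hat G+\sqrt{W_n-\hat w_n}\,\zeta$, with $\zeta$ an independent standard normal variable. The denoiser keeps unerased symbols. It fills erasures in context $\mathbf c$ with a sign of mean $m$, where $m=\psi(Y/\sqrt{W_n})$ if $|Y|\le n^{1/4}$, and $m=\operatorname{sign}(Y)$ otherwise. For this denoiser,
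$$\sqrt n\,r_k=\frac12\sum_{\mathbf c}E\big[|G|-Gm\big],\qquad 0\le|G|-Gm\le2|G-Y|+\sqrt{2W_n/\pi}.$$
The last bound is uniformly bounded in mean square.

Let $x^n$ have limit law $P$. From now on $w,\hat w,W$ denote the limits. Call $\mathbf c$ *tied* if $P(\mathbf c)>0$ and $E[X_0\mid\mathbf c]=0$. If $P(\mathbf c)=0$, the last bound tends to zero in mean. If $P(\mathbf c)>0$ and $\mathbf c$ is not tied, then $m=\operatorname{sign}(G)$ with probability tending to one. Neither case contributes in the limit. For a tied context we claim that
$$\limsup_nE\big[|G|-Gm\big]\le\sqrt{2W/\pi}.\tag{11}$$

Pass to a subsequence along which $EG$ converges in $[-\infty,\infty]$. If the limit is infinite, then $G/Y\to1$ in probability, and (11) follows from the inequality in (10).

Otherwise $(G,Y)$ converges to a Gaussian pair with equal means, with $\operatorname{Cov}(Y,Y-G)=W$ and $\operatorname{Var}Y-\operatorname{Var}G=W-w\ge0$. For this pair, Gaussian integration by parts and (10) give
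$$E\big[G\psi(Y/\sqrt W)\big]=E\big[Y\psi(Y/\sqrt W)-\sqrt W\psi'(Y/\sqrt W)\big]=E|Y|-\sqrt{2W/\pi}.$$
Since $E|Y|\ge E|G|$, (11) follows.

**Step 3: summing over contexts.** We show that for $P\in\mathcal P_k$,
$$\sum_{\mathbf c\text{ tied}}\sqrt W\le\sum_{\mathbf c}\sqrt{\epsilon P(\mathbf c)}.\tag{12}$$

Expectations are now taken under $P$. We have $d_j(P)=\frac\epsilon2\big(1-E\big|E[X_0\mid Z_t,\,0<|t|\le j]\big|\big)$. So $d_j(P)=d_k(P)$ for all $j\ge k$ implies the following.

> $(*)$ On a tied context, $X_0$ is a fair sign given any finite set of other noisy symbols.

Let $\mathbf c$ be tied. By $(*)$, $g_0$ is orthogonal to every function of finitely many noisy symbols. Also, $g_i-\hat g_i$ has mean zero given the clean process. Hence
$$w=\sum_{|d|\le2k}E[g_0g_d],\qquad \hat w=\sum_{|d|\le2k}E[\hat g_0\hat g_d].$$
The terms with $|d|>k$ vanish. For $\hat w$, this is because $\hat g_0$ has mean zero given the other noisy symbols. For $w$, replace $e_dX_d$ by $(\epsilon/q)Z_d$, which preserves the expectation, and apply $(*)$.

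*We first show that $\hat w\le\epsilon P(\mathbf c)$.* For $0<|d|\le k$, occurrences of $\mathbf c$ at $0$ and $d$ prescribe $Z_0$ and also $|d|$ symbols outside the window at $0$. If the prescribed $Z_0$ is nonzero, then by $(*)$ this event has probability at most $P(\mathbf c)q^{|d|+1}/2$.

Suppose $\omega_{\mathbf c}=0$. Let $J$ be the set of $d\in[1,k]$ such that $\mathbf c$ is compatible with shift $d$ and $c_dc_{-d}=1$. Then
$$\hat w\le\frac{\epsilon^2}qP(\mathbf c)\Big(1+\sum_{d\in J}q^d\Big).$$
If $1\in J$ or $\{2,3\}\subseteq J$, then $\mathbf c$ is constant and nonzero, contrary to $\omega_{\mathbf c}=0$. The parenthesis is therefore at most $1+q/\epsilon-q-q^3$. This is at most $q/\epsilon$, since $q\ge3/4$.

Suppose instead that $\omega_{\mathbf c}=\pm\frac12$. The term $d=0$ equals $\epsilon P(\mathbf c)\big(\frac14+\frac{5\epsilon}{4q}\big)$. The other terms total at most
$$\Big(\frac\epsilon{2q}\Big)^2P(\mathbf c)\sum_{d\ge1}q^{d+1}=\frac{\epsilon P(\mathbf c)}4.$$
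The bound on $\hat w$ follows because $\epsilon/q\le1/3$.

*We next bound $w$.* The term $d=0$ is $\epsilon P(\mathbf c)$. A term with $0<|d|\le k$ vanishes unless $\mathbf c$ is compatible with shift $d$ and $c_d=c_{-d}=0$. In that case, let $\mathbf c^{d,\pm}$ be $\mathbf c$ with entry $d$ replaced by $\pm1$.

If each of $\mathbf c^{d,\pm}$ is tied or has probability zero, the term vanishes: again replace $e_dX_d$ by $(\epsilon/q)Z_d$ and use $(*)$. Otherwise neither of them is tied, because $\mathbf c$ is tied and erasures are independent of the input. Let $B(\mathbf c)$ be the set of $d$ for which this last case occurs.

For $d\in B(\mathbf c)$, the window with its erased center has period $|d|$. So the $|d|$ additional prescribed symbols include an erasure, and
$$w\le\epsilon P(\mathbf c)\Big(1+\epsilon\sum_{d\in B(\mathbf c)}q^{|d|-1}\Big).$$
The same bound now holds for $W$. Use $\sqrt{1+t}\le1+t/2$ and $P(\mathbf c)=(\epsilon/q)\big(P(\mathbf c^{d,+})+P(\mathbf c^{d,-})\big)$ to obtain
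$$\sqrt W\le\sqrt{\epsilon P(\mathbf c)}+\sqrt{\frac\epsilon q}\sum_{d\in B(\mathbf c)}\frac{\epsilon q^{|d|-1}}2\Big(\sqrt{\epsilon P(\mathbf c^{d,+})}+\sqrt{\epsilon P(\mathbf c^{d,-})}\Big).$$
Sum over the tied contexts. For each $d$, a context that is not tied arises as $\mathbf c^{d,\pm}$ from at most one $\mathbf c$. Since $\sum_{d\ne0}\epsilon q^{|d|-1}/2=1$ and $\epsilon\le q$, we obtain (12).

**Step 4: conclusion.** By (11), (12) and (3), the denoiser of Step 2 has $\limsup\sqrt n\,r_k\le\rho_k$ whenever the limit law is in $\mathcal P_k$. Its regret is $O(n^{-1/2})$ for all clean sequences. For each $z^n$ it is a mixture of rules in $\mathcal S_k$, so its loss is at least $D_k$.

Apply Lemma 10 with $j=\lfloor\log\log n\rfloor$ and $\tau=n^{-1/4}$. By the first inequality of that lemma, the regret increases by at most $E\Xi_j^2/\tau=o(n^{-1/2})$. By the second, the new expected loss is at most $\hat D_j+o(1)$. So the new $k$-th order regret is eventually negative when the limit law is not in $\mathcal P_k$. Passing to subsequences of worst-case sequences, as in Corollary 2, gives $\limsup\sqrt n\,R_k^*(n)\le\rho_k$. □

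### 7.3 Proof of Theorem 5

**(a)** By the minimax theorem, some prior $Q$ satisfies the hypothesis of Lemma 11 with $k=0$ and $B=R_0^*(n)$. The Bayes regret is concave in the prior and invariant under permutations of positions, so we may take $Q$ exchangeable. A memoryless prior at a tie shows, by the central limit theorem, that $R_0^*(n)\ge\kappa/\sqrt n$ for large $n$.

At order zero there is a single context, which we drop from the notation. Call $x^n$ *critical* if, for some ambiguous $z$, the two smallest values of $ET_{z,a}$ differ by at most $K\sqrt n$.

The DUDE of order zero has regret at most $C/\sqrt n$ on every sequence. On a noncritical sequence it agrees with the genie unless some $T_{z,a}$ or $\hat T_{z,a}$ deviates from its mean by at least $K\sqrt n/2$. Its regret there is at most $C/(K\sqrt n)$. Since $Q$ is least favorable,
$$\kappa\le C\big(Q(\text{critical})+1/K\big).$$
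Fix a large constant $K$, so that $Q(\text{critical})$ is bounded below.

Condition on a critical empirical distribution $p$. Then $X^n$ is uniform on the corresponding type class. Let $a$ and $b$ be the best and second best reconstructions at the critical symbol $z$, and let $h$ be as in Section 3. Then $|E_ph|\le K/\sqrt n$. By compactness, $\operatorname{Var}_ph\ge v_0/2$ for large $n$.

Modify the order zero rule of least expected loss. When $Z_i=z$, output $b$ instead of $a$ with probability $\frac12+\varepsilon_0(\hat\ell_{z,a}-\hat\ell_{z,b})(Z_{i-1})$. Here $\varepsilon_0>0$ is a constant small enough to make this a probability. The result is a mixture of rules in $\mathcal S_1$. Writing $h_i=h(X_i)$, we get
$$\sqrt n\,(\hat D_0-\hat D_1)(X^n)\ge\frac{\varepsilon_0\Gamma}{\sqrt n}-C,\qquad \Gamma=\sum_ih_{i-1}h_i.\tag{13}$$

Any fixed number of coordinates of $X^n$ are within $O(1/n)$, in total variation, of being i.i.d. with law $p$. Hence $E\Gamma^2\le Cn$.

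Split the positions into blocks of four. Swap the two middle symbols of each block independently with probability $1/2$. This preserves the law of $X^n$ and represents $\Gamma$ as $\Gamma_0+\sum_j\sigma_jA_j$, where the $\sigma_j$ are independent fair signs and
$$A_j=\tfrac12(h_{4j+1}-h_{4j+4})(h_{4j+2}-h_{4j+3}).$$
Here $\Gamma_0$ and the $A_j$ depend only on the sequence before swapping, and $E\Gamma_0^2\le E\Gamma^2$.

The same approximation gives $EA_j^2=(\operatorname{Var}_ph)^2+O(1/n)$ and $\operatorname{Var}\sum_jA_j^2=O(n)$. So with probability at least $1/2$, both $|\Gamma_0|\le C\sqrt n$ and $\sum_jA_j^2\ge\kappa n$. On this event, apply the Berry–Esseen theorem to the signs. With (13), for large $n$,
$$Q\big(\sqrt n\,(\hat D_0-\hat D_1)\ge t+1\big)\ge\kappa e^{-Ct^2}.$$
Since $\hat R_1\le\hat R_j\le t/\sqrt n$, Lemma 11 proves (a).

**(b)** Average an optimal denoiser for order zero over all permutations of positions. It remains optimal, and its output distribution at $i$ now depends only on $z_i$ and the type of $z^n$. Its loss is therefore at least $D_0$.

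Apply Lemma 10 with $k=0$, $j=1$ and $\tau=t/\sqrt n$. For $f\in\mathcal S_1$, the sum $n(\tilde L_f-L_f)$ splits into at most five sums of independent, bounded, centered terms. Hoeffding's inequality gives $\Pr(\sqrt n\,\Xi_1>u)\le Ce^{-\kappa u^2}$. Taking expectations in Lemma 10 and using $R_0^*(n)\le C/\sqrt n$ proves (b). □
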